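# The Value of Lookahead in the Modified Cholesky Factorization of Shifted Wishart Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The revised modified Cholesky algorithm of Schnabel and Eskow was designed for sums of a large positive semidefinite matrix and a small indefinite one. Guided by a look at the next diagonal, it postpones modification so that its perturbation $E$ may be as small as the second term. This paper determines how well that aim can be met for $A=G^TG-\eta nI$, where $G$ is a $\lfloor\rho n\rfloor\times n$ Gaussian matrix and $0<\rho\le1/16$ is fixed. Arithmetic is exact, the definiteness tolerance is at most $\eta$, and the results hold with probability tending to one.

For $\eta=n^{-K}$ with $K\ge6$, the ratio $\|E\|/|\lambda_1(A)|$ of the revised algorithm has order $n^2/(\log n)^{3/2}$. Consider all methods that never undo a step, and that see only the diagonal and their pivot columns until these prove that $A$ is not safely positive definite. The best order among them is $n^2/(\log n)^2$. For every fixed $K>0$, one extra column of lookahead lowers the best ratio to $\exp((2+o(1))\sqrt{K\log n})$, and $n^{1-\beta}$ extra columns, for fixed $\beta>0$, do not improve the constant 2. The methods attaining these two optima finish with an exact eigenvalue shift, and the second is told the rank of $G$.

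## 1 Introduction

A modified Cholesky algorithm takes a symmetric $A\in R^{n\times n}$ and factors a positive definite matrix $A+E$. It should return $E=0$ when $A$ is safely positive definite. When $A$ is indefinite, it should keep $\|E\|$ near the magnitude of the smallest eigenvalue $\lambda_1(A)$. Good conditioning and low overhead are also wanted, but this paper concerns the conflict between the first two goals.

The standard algorithms are those of Gill, Murray and Wright [7] and of Schnabel and Eskow [14] (SE90). SE90 can add far too much when $A$ is a small perturbation of a singular positive semidefinite matrix. The revised algorithm [15] (SE99) addresses this by staying longer in its first, unmodified phase. In the tests of [15], where $n\le75$, its ratio $\|E\|/|\lambda_1(A)|$ was at most 2.5.

We ask how much any such change can achieve, whether it concerns the pivot rule, the switching test or the second phase. We use a random matrix of the kind for which SE99 was designed: $A=G^TG-\eta nI$, with $G$ a $\lfloor\rho n\rfloor\times n$ Gaussian matrix and $\rho\le1/16$. Methods are classified by the number $q$ of extra columns that they may hold in the first phase (Definition 2.1). SE99 has $q=0$. In exact arithmetic, with $\eta=n^{-K}$ and tolerance at most $\eta$, the following hold with probability tending to one.

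| Method | Ratio | Range |
|---|---|---|
| SE99 | $\Theta(n^2/(\log n)^{3/2})$ | $K\ge6$ |
| Best with $q=0$ | $\Theta(n^2/(\log n)^2)$ | $K\ge6$ |
| Best with $1\le q\le n^{1-\beta}$ | $\exp((2+o(1))\sqrt{K\log n})$ | $K>0$ |

So SE99 can be improved by a factor of order $\sqrt{\log n}$, and no more, while keeping its form of lookahead. One extra column gains a factor $n^{2-o(1)}$. The method that does so reverses the strategy of SE99: it chooses pivots that expose indefiniteness early. The lower bound for $q=0$ also covers larger shifts. For $(\log n/n)^2\le\eta\le1$, every such method adds at least a constant multiple of $\|G^TG\|$, which is the failure that the revision was meant to remove.

Earlier analyses of modified Cholesky algorithms give upper bounds and experiments; see Cheng and Higham [2] and the catalog of Fang and O'Leary [5]. The closest result is Higham's [11]. He showed that a perturbation of a semidefinite matrix is amplified in its Schur complement by $\|A_{11}^{-1}A_{12}\|^2$, and that this factor is exponential on Kahan's example under largest-diagonal pivoting. That is a worst case for one rule. We know of no earlier published determination of the ratio on a random ensemble, or over a class of pivot rules.

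Our proofs borrow from the average-case analysis of partial pivoting. Huang and Tikhomirov [12] and Urschel [18] use recursions over scales and Gaussians conditioned on convex sets, and Spielman and Yu [16] track determinants. Independent copies of the future appear in lower bounds for online algorithms [6]. Our pivot rule is a batched form of orthogonal matching pursuit [13].

Section 2 defines the class of methods, and Section 3 introduces the example. Section 4 presents the method with one extra column. Section 5 proves the lower bounds. Section 6 analyzes SE99 and discusses the scope of the results.

## 2 Brief Background on Two-Phase Factorizations

Unmarked norms are 2-norms; for diagonal $E$ this agrees with the norm of [15]. For symmetric $A$, we write $A_S$ for the principal submatrix on $S$ and $A/S$ for its Schur complement. For rectangular $G$, the matrix $G_S$ consists of the columns in $S$. Let $\gamma=\max_i|A_{ii}|$.

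SE99 has a tolerance $\bar\tau>0$ and parameters $0<\mu\le1$ and $0<\tau\le1/2$; we hold $\mu$ fixed. Phase 1 takes ordinary Cholesky steps on the largest diagonal element $\alpha$. It ends if $\alpha<\bar\tau\gamma$, if some diagonal element is below $-\mu\alpha$, or if the step would create one below $-\mu\gamma$. Phase 2 adds to each pivot $\alpha$, with subdiagonal column $a$, the amount

$$\delta=\max\{0,\ -\alpha+\max(\|a\|_1,\bar\tau\gamma),\ \delta_{prev}\}.\tag{2.1}$$

For the last $2\times2$ block, with eigenvalues $\lambda_{lo}\le\lambda_{hi}$, it replaces $\alpha$ by $\lambda_{lo}$ and $\|a\|_1$ by $\tau(\lambda_{hi}-\lambda_{lo})/(1-\tau)$.

**Definition 2.1** A *method with lookahead $q$* is a possibly randomized procedure with two phases.

1. In Phase 1 it is given the diagonal of $A$, reads columns one at a time, and takes unmodified Cholesky steps on columns it has read. It never holds more than $q+1$ columns that are read but not eliminated. Its choices may depend arbitrarily on what it has seen.
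2. It may enter Phase 2 only when every symmetric matrix agreeing with the entries seen has smallest eigenvalue below $\bar\tau\gamma$.
3. Phase 2 sees all of $A$ and may do unlimited work, but cannot undo a step. Thus $E$ is symmetric, $A+E$ is positive definite, and $E$ vanishes in the rows and columns eliminated in Phase 1.

Condition 2 is the first goal of Section 1: a method that modified any earlier would modify some safely positive definite matrix. SE99 has lookahead 0, since each of its exit tests exhibits a Schur complement with a diagonal element below $\bar\tau\gamma$.

If Phase 1 ends after reading a proper subset $Q$ of the columns, then

$$\lambda_1(A_{Q\cup\{i\}})\le\bar\tau\gamma\quad\text{for some }i\notin Q.\tag{2.2}$$

Otherwise $A_Q-\bar\tau\gamma I$ is positive definite and $(A-\bar\tau\gamma I)/Q$ has positive diagonal. The unseen entries could then be chosen to make this complement diagonal, contradicting condition 2.

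The simplest Phase 2 is the *exact shift*, which adds $(\bar\tau\gamma+\max\{0,-\lambda_1(A/S)\})I$ to the remaining matrix $A/S$. Suppose that $A=B-\varepsilon I$, $B=G^TG$ and $\sigma_{\min}(G_S)^2\ge2\varepsilon$. With $W=G_S^+G_{S^c}$, the resolvent identity gives

$$A/S=B/S-\varepsilon\left[I+W^T(I-\varepsilon B_S^{-1})^{-1}W\right].\tag{2.3}$$

The exact shift therefore has

$$\|E\|\le\bar\tau\gamma+\varepsilon\left(1+2\|G\|^2/\sigma_{\min}(G_S)^2\right).\tag{2.4}$$

## 3 The Random Example

Fix $0<\rho\le1/16$ and let $m=\lfloor\rho n\rfloor$. Let $G=[g_1,\dots,g_n]$ be $m\times n$ and Gaussian, meaning that its entries are independent $N(0,1)$. For the rest of the paper,

$$A=B-\varepsilon I,\qquad B=G^TG,\qquad\varepsilon=\eta n,\qquad0<\bar\tau\le\eta\le1.\tag{3.1}$$

Then $\lambda_1(A)=-\varepsilon$. Put $\ell=\lceil\log n\rceil$ and $\Lambda=\sqrt{\log(1/\eta)}$. The abbreviation "w.h.p." means with probability tending to one as $n\to\infty$, uniformly over methods. Positive constants $c,C$ may change from line to line and depend on parameters declared fixed. W.h.p. $\gamma\le n$, so that $\bar\tau\gamma\le\varepsilon$.

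We use standard Gaussian and $\chi^2$ concentration, together with the following facts. In (F1)–(F4), $\Gamma$ is an $a\times b$ Gaussian matrix with $a\ge b\ge2$.

* **(F1)** (Bartlett) The triangular QR factor of $\Gamma$ has independent entries. They are $N(0,1)$ above the diagonal, and $R_{jj}^2\sim\chi^2_{a-j+1}$.
* **(F2)** [3] The singular values of $\Gamma$ lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.
* **(F3)** [9, Proposition 10.4] If $p=a-b\ge4$ and $x\ge1$, each of the bounds $\|\Gamma^+\|\le xe\sqrt a/(p+1)$ and $\|\Gamma^+\|_F\le x\sqrt{12b/p}$ fails with probability at most $x^{-p}$.
* **(F4)** [17] If $a=b$ and $1\le j\le a/2$, the $(j+1)$st smallest singular value is at most $Cj/\sqrt a$, except with probability $Ce^{-cj^2}$.
* **(F5)** Let $\xi$ be a centered Gaussian vector and $\mathcal K=-\mathcal K$ a convex set. Then $P(v+\xi\in\mathcal K)\le P(\xi\in\mathcal K)$ for every $v$ [1]. If $P(\xi\in\mathcal K)>0$, then $\mathbb E[f(\xi)\mid\xi\in\mathcal K]\le\mathbb Ef(\xi)$ for every convex $f$ [10].

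The first lemma is a converse to (2.4).

**Lemma 3.1** *W.h.p., for all $w\in R^m$ and all $S$ with $|S|\le m$,*

$$\|G\|\le1.26\sqrt n,\qquad\|G_{S^c}^Tw\|_1\ge n\|w\|/5.\tag{3.2}$$

*On this event, if $A+E$ is positive definite and $E$ vanishes in the rows and columns of a nonempty such $S$, then $\|E\|/\varepsilon\ge n\|B_S^{-1}\|/25$.*

**Proof.** The first bound follows from (F2). Gordon's inequality [8] gives
$$\mathbb E\min_{\|w\|=1}\|G^Tw\|_1\ge n\sqrt{2/\pi}-\sqrt{nm}.$$
This minimum is $\sqrt n$-Lipschitz in $G$, so w.h.p. it exceeds $0.54n$. Deleting $S$ loses at most $\sqrt m\|G\|\le0.315n$, which proves (3.2).

Take a unit vector $s$ supported on $S$ with $\|Gs\|^2=\lambda_1(B_S)$. Since $\sigma_{\min}(G_{S^c}^T)\ge\sqrt n/5$, some $u$ supported on $S^c$ has $Gu=Gs$ and $\|u\|^2\le25\lambda_1(B_S)/n$. Then
$$0\le(s-u)^T(A+E)(s-u)\le-\varepsilon+\|E\|\|u\|^2.\qquad\square$$

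A *selection* is a sequence of distinct indices $p_1,\dots,p_m$ with $p_{k+1}$ determined by $\mathcal F_k$. Here $\mathcal F_k$ consists of private random bits, the diagonal of $B$, and the columns of $B$ in $Q_k=\{p_1,\dots,p_k\}$. We call the time after $k$ readings *stage* $d=m-k$. Let $\Sigma_k$ be $B_{Q_k}^{-1}$, padded with zeros to order $n$.

The first $m$ columns read by a method form a selection. If the method leaves Phase 1 after $k<m$ readings, we continue the sequence with the least index $i$ in (2.2), and then in natural order. In that case, w.h.p.,

$$\|\Sigma_{k+1}\|\ge1/(2\varepsilon).\tag{3.3}$$

**Lemma 3.2** *For any selection, let $r_i^2=(B/Q_k)_{ii}$ at stage $d$. Given $\mathcal F_k$, the matrix $B/Q_k$ is distributed as the Gram matrix of independent vectors $h_i$, uniform on the spheres of radius $r_i$ in $R^d$. Moreover, $r_i^2=T_i(d)$ for all unread $i$, where $T_1,\dots,T_n$ are independent sequences of partial sums of independent $\chi_1^2$ variables.*

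**Proof.** The first claim holds for $k=0$. For the inductive step, rotate $h_{p_{k+1}}$ onto the first axis. Reading its column reveals exactly the first coordinates of the other $h_i$. Given these, the remaining parts are independent and uniform on spheres.

The step multiplies each $r_i^2$ by its own Beta$(\frac{d-1}2,\frac12)$ variable, and these variables are independent of each other and of $\mathcal F_k$. Supply artificial factors for indices already read. Since $\|g_i\|^2\sim\chi^2_m$, the products have the stated law. □

Consequently, w.h.p.,

$$|r_i^2-d|\le10\sqrt{d\ell}\le d/2\quad\text{for all unread }i\text{ at all stages }d\ge400\ell.\tag{3.4}$$

Let $\phi$ be the standard Gaussian density and $f_j$ the $\chi_j^2$ density. The first $a<d$ coordinates of $h_i$ have density

$$\phi(x)\,f_{d-a}(r_i^2-\|x\|^2)/f_d(r_i^2).\tag{3.5}$$

Here $f_j\le1$ for $j\ge2$, and Stirling's formula gives $f_d(r_i^2)\ge n^{-C}$ under (3.4).

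## 4 A Factorization with One Extra Column

The following method keeps column $n$ as a probe. It chooses pivots that drive the probe's diagonal element down quickly, so that indefiniteness appears while the eliminated block is still fairly well conditioned.

Fix disjoint batches $\mathcal I_1,\dots,\mathcal I_m\subset\{1,\dots,n-1\}$, where $\mathcal I_k$ has size

$$b_d=\left\lceil\frac n{d\log^2(n/d)}\right\rceil,\qquad d=m-k+1.$$

There is room for them, since $\sum_db_d\le m+n/\log(n/m)<n/2$.

**Algorithm 4.1 – Probe Factorization**

```
Given A symmetric, m, and the tolerance τ̄
γ := max |A_ii|;  S := ∅;  read column n
(* Phase one *)
For k := 1 to n do
    if (A/S)_nn < τ̄γ then go to phase two
    if k ≤ m then p := index in batch k maximizing |(A/S)_pn|
             else p := least index not in S
    if (A/S)_pp < τ̄γ then go to phase two
    read column p and take an unmodified step on it
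    S := S ∪ {p}
Stop with E = 0
(* Phase two *)
Apply the exact shift to A/S and finish the factorization
```

This method has lookahead 1. It is told $m$ but not $\eta$.

**Theorem 4.1** *Assume (3.1) with $\eta=n^{-K}$, and fix $K>0$ and $0<\zeta<1$. W.h.p., Algorithm 4.1 gives $\|E\|/\varepsilon\le Ce^{2(1+\zeta)\Lambda}$.*

**Proof.** Put
$$d_*=\lfloor ne^{-(1+\zeta)\Lambda}\rfloor,\quad k_*=m-d_*,\quad s_*=\frac{d_*}{4\sqrt m},\quad\varphi=\frac{2\sqrt\varepsilon}{s_*}.$$
Then $s_*=n^{1/2-o(1)}$ and $\varphi=n^{-K/2+o(1)}$. By (2.4), it suffices to show that Phase 1 ends with $\sigma_{\min}(G_S)\ge s_*$.

*The chosen column.* Let $h$ be the component of $g_n$ orthogonal to the range of $G_S$. Put $\hat h=h/\|h\|$ and $w=G_S^+g_n$. The off-diagonal entries of the probe column are $g_i^Tv$, where
$$v=h-\varepsilon G_S(B_S-\varepsilon I)^{-1}w.$$
Suppose that $\sigma_{\min}(G_S)\ge s_*$ and that the probe passes its test. Then (2.3) gives $\|h\|^2\ge\varepsilon\|w\|^2$, so $\|v-h\|\le\varphi\|h\|$. Since $v-h\perp h$, the vector $u=v/\|v\|$ satisfies

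$$\|u-\hat h\|\le\varphi.\tag{4.1}$$

The current batch is independent of $u$. The column chosen at step $k$ can therefore be written
$$g=\xi_k+(a_k-u^T\xi_k)u,$$
where $\xi_k$ is standard Gaussian and independent of the earlier steps, and $a_k$ is the largest in modulus of $b_d$ standard normals. W.h.p., at all steps,
$$|a_k|+|u^T\xi_k|\le C\sqrt\ell,\qquad|\xi_k^T(u-\hat h)|\le C\sqrt\ell\,\|u-\hat h\|.$$

*The eliminated block.* Form a triangular matrix $\tilde R$ of order $k_*$ as follows. Its $k$th column lists the coordinates of $\xi_k$ in the Gram–Schmidt basis of the preceding pivot columns, and then the norm of the remaining part. Complete $\tilde R$ independently if Phase 1 ends early. It has the law in (F1), so by (F2), w.h.p. $\sigma_{\min}(\tilde R)\ge d_*/(3\sqrt m)$.

While (4.1) holds, the triangular factor $R$ of $G_S$ is close to the leading block of $\tilde R$. They differ by at most $C\sqrt\ell$ in each diagonal entry, and by at most $C\varphi\sqrt\ell$ in the norm of the rest of each column. The difference has norm at most $C\sqrt\ell(1+\varphi\sqrt m)=o(s_*)$. By induction, $\sigma_{\min}(G_S)\ge s_*$ as long as Phase 1 lasts and $|S|\le k_*$.

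*The end of Phase 1.* Step $k\le k_*$ multiplies $\|h\|^2$ by $1-(g^T\hat h)^2/R_{kk}^2$. W.h.p., uniformly in $k$, we have $g^T\hat h=a_k+o(1)$ and $R_{kk}^2=(1+o(1))d$.

For fixed $0<\delta<1$ and large $b_d$,
$$P\left(a_k^2<(2-\delta)\log b_d\right)\le\exp(-b_d^{\delta/3}).$$
Hence w.h.p. $a_k^2\ge(2-o(1))\log(n/d)$ at every step with $d_*<d\le ne^{-\sqrt\Lambda}$. Over this range,
$$\sum_d\frac{2\log(n/d)}d=(1+o(1))(1+\zeta)^2\Lambda^2.$$
If $k_*$ steps are completed, then $\|h\|^2\le2me^{-(1+\zeta)\Lambda^2}<\varepsilon$. By (2.3) the probe's diagonal element is then negative, and Phase 1 ends. □

## 5 Lower Bounds on $\|E\|$

We first show that the exponent in Theorem 4.1 is optimal, even with much more lookahead.

**Theorem 5.1** *Assume (3.1) with $\eta=n^{-K}$, and fix $K>0$, $\beta>0$ and $0<\zeta\le1/4$. W.h.p., any given method with lookahead $q\le n^{1-\beta}$ has $\|E\|/\varepsilon\ge ce^{2(1-\zeta)\Lambda}$.*

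**Proof.** Put $D_0=m$, $N_j=\lceil\zeta D_j\rceil$ and $D_{j+1}=D_j-N_j$. Stop at the first $J$ with $D_J\le ne^{-(1-\zeta)\Lambda}$. Then $J=O(\Lambda)$ and $D_J=n^{1-o(1)}$. Let $\omega_j=(en/N_j)^{N_j/D_{j+1}}$.

By Lemma 3.2 and (3.4), the residuals $H=[h_i]$ at stage $D_j$ are independent Gaussian vectors multiplied by scalars that w.h.p. lie in $[1/2,2]$. Apply (F3) with $x=2\omega_j$, apply (F2), and take union bounds over subsets. W.h.p., for every $j<J$ and all unread sets with $|P|=N_j$ and $|T|\le D_j$,

$$\sigma_{\min}(H_P)\ge c\sqrt{D_j}/\omega_j,\qquad\|H_T\|\le C\sqrt{D_j\Lambda}.\tag{5.1}$$

Let $x$ be supported on $Q_{m-D_J}$, with $\|Gx\|=1$. Let $a_j$ be the norm of the part of $x$ that is unread at stage $D_j$. At that stage, $H$ maps this part to a projection of $Gx$. Splitting off the next $N_j$ indices and using (5.1) gives
$$a_j+D_J^{-1/2}\le C\sqrt\Lambda\,\omega_j\,(a_{j+1}+D_J^{-1/2}),\qquad a_J=0.$$

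Put $s_j=\log(n/D_j)$. Since $N_j/D_{j+1}\le(1+2\zeta)(s_{j+1}-s_j)$,
$$\sum_j2\log\omega_j\le(1+2\zeta)\sum_j2(s_{j+1}-s_j)\left(s_j+\log\frac e\zeta\right)\le(1+2\zeta)s_J^2+O(\Lambda).$$
Now $s_J\le(1-\zeta)\Lambda+1$ and $(1+2\zeta)(1-\zeta)^2\le1-2\zeta^2$. Therefore
$$\|\Sigma_{m-D_J}\|=\max_xa_0^2\le n^{-1}\exp\left((1-2\zeta^2)\Lambda^2+O(\Lambda\log\Lambda)\right)<1/(2\varepsilon).$$

By (3.3), the method reads at least $m-D_J$ columns in Phase 1. Since $q+1\le D_J$, it eliminates a set $S$ of $m-2D_J$ columns. Apply (F4) with $j=2D_J$ to all of the at most $2^n$ submatrices of $G$ of size $m\times m$. By interlacing, w.h.p. every such $S$ has $\sigma_{\min}(G_S)\le CD_J/\sqrt m$. Lemma 3.1 now gives $\|E\|/\varepsilon\ge cnm/D_J^2$. □

For $q=0$ we must follow the selection down to a stage of order $\log n$, where a union bound over all subsets is too expensive.

At stage $d=m-k$, put $Z_d=I-\Sigma_kB$. If $u$ is supported on unread indices, then $Z_du$ minimizes $\|Gx\|$ among the vectors $x$ that agree with $u$ outside $Q_k$. In particular $\|Z_du\|\ge\|u\|$. The vector $y_{k+1}=Z_de_p/r_p$, with $p=p_{k+1}$, is determined by $\mathcal F_k$. Gram–Schmidt orthogonalization gives

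$$\Sigma_k=\sum_{j\le k}y_jy_j^T,\qquad Z_de_i=e_i-\sum_{j\le k}x_{ji}y_j,\qquad x_{ji}=(Gy_j)^Tg_i.\tag{5.2}$$

Write $V(U)=\det U^TU$, and let $I_P$ consist of the columns of the identity indexed by $P$.

**Lemma 5.2** *There are an even integer $t\in[100\ell,C\ell]$ and an integer $k_0\le m-400\ell$ with the following property. For any selection, w.h.p. either $\|\Sigma_{k_0}\|>n$ or the $t$ largest eigenvalues of $\Sigma_{k_0}$ have geometric mean at least $cn/\ell^2$.*

**Proof.** Let $\mathcal N_d$ be the event that $\|\Sigma_{m-d}\|\le n$ and that (3.4) holds at stages $d,\dots,m$. It is determined by $\mathcal F_{m-d}$. It implies $\mathcal N_D$ for $D\ge d$, and also $\|Z_d\|\le1+\sqrt n\|G\|_F\le n^2$. Define
$$\pi(d,t,\kappa)=\sup_UP\left(\mathcal N_d,\ U\text{ is unread at stage }d,\ V(Z_dU)<(\kappa m/d)^tV(U)\right).$$
The supremum is over fixed $n\times t$ matrices of rank $t$ with at most $d$ nonzero rows, and "unread" refers to the indices of these rows.

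Suppose that $\theta\le1/8$, $t\ge8\ell$, $t'=32t\le\theta d$, $d\le\theta D$, $D\le m$, and $\theta d$ is an integer. We claim that, with $C_1$ absolute,

$$\pi(d,t,\kappa e^{-9\theta})\le n^{C_1D}\left[e^{-\theta^2dt'}+\pi(D,t',\kappa)\right]^{1/32}.\tag{5.3}$$

*Step 1: fixing the intermediate readings.* We may assume $U^TU=I$. At the cost of a factor $n^D$, fix the set $P$ read between stages $D$ and $d$. It is disjoint from the support of $U$. If $H$ holds the residuals at stage $D$, then
$$Z_dU=Z_D(U-I_PH_P^+HU).$$
We estimate the right side for fixed $P$, keeping only the conditions that $\mathcal N_D$ holds and that $P$ and $U$ are unread at stage $D$.

Write $H_P=\Theta\,\mathrm{diag}(r)$. By Lemma 3.2, $\Theta$ has independent uniform unit columns and is independent of $\mathcal F_{m-D}$. Let $\Theta=OR_\Theta$ be its QR factorization. By (3.5), at a further cost $n^{Cd}$ we may replace $O^THU$ by an independent $(D-d)\times t$ Gaussian matrix $\Xi$. The matrix to be estimated becomes
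$$Z_DU-Y\Xi,\qquad Y=Z_DI_P\,\mathrm{diag}(r)^{-1}R_\Theta^{-1}.$$

*Step 2: adding columns.* The function $V$ is a positive semidefinite quadratic form in each column. By (F5), applied one column at a time, dropping $Z_DU$ can only increase the probability that $V<x$.

Let $\Xi'$ consist of 32 independent copies of $\Xi$. Fischer's inequality $V([U_1,U_2])\le V(U_1)V(U_2)$ gives
$$P(V(Y\Xi)<x\mid Y)\le P(V(Y\Xi')<x^{32}\mid Y)^{1/32}.$$
By Jensen's inequality, the same relation holds after averaging over the retained event.

*Step 3: removing dependence on the past.* Round each $r_i$, $i\in P$, to a multiple $\tilde r_i$ of $n^{-4}$. Fix the rounded values, at a cost $n^{5D}$. Then
$$U'=I_P\,\mathrm{diag}(\tilde r)^{-1}R_\Theta^{-1}\Xi'$$
is independent of $\mathcal F_{m-D}$. Since $\|u\|\le\|Z_Du\|\le n^2\|u\|$ for $u$ supported on $P$,
$$V(Y\Xi')\ge(1-n^{-2})^{2t'}V(Z_DU')\ge e^{-\theta t'}V(Z_DU').$$
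To prove (5.3), it remains to show that

$$P\left(V(U')<(e^{-8\theta}D/d)^{t'}\right)\le2^De^{-\theta^2dt'}.\tag{5.4}$$

*Step 4: proof of (5.4).* Multiply the columns of $\Theta$ by independent $\chi_D$ variables. This gives a Gaussian matrix, with triangular factor $R$, say. With probability at least $2^{-D}$, independently of $\Theta$ and $\Xi'$, all the multipliers have square at least $D-1$. Since $16\sqrt{\ell/D}\le\theta$, (3.4) then gives $V(U')\ge e^{-\theta t'}V(R^{-1}\Xi')$.

By rotation invariance, $V(R^{-1}\Xi')$ is distributed as $V(\Xi')$ times an independent principal minor of order $t'$ of $(R^TR)^{-1}$. By (F1), its law is that of
$$\prod_{j=1}^{t'}\chi^2_{D-d-j+1}/\chi^2_{d+j},$$
with all variables independent. For the integer $s=\theta d$, the moments of $\chi^2$ give
$$\mathbb E\,V(R^{-1}\Xi')^{-s}\le\left(\frac{d+t'+2s}{D-d-t'-2s}\right)^{st'}\le(e^{6\theta}d/D)^{st'}.$$
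Markov's inequality proves (5.4), and hence (5.3).

*Step 5: iteration.* Let $j_0\ge7$ be a large constant. For $j\ge j_0$ put
$$\theta_j=2^{-j},\qquad t_j=32^j\ell,\qquad d_{j_0}=128^{j_0}\ell,\qquad d_{j+1}=2^jd_j.$$
Replace the last term $d_J\le m$ by $m$. The conditions of (5.3) hold at each step, and $d_{j+1}\le2\cdot4^jd_j$. Put $\kappa_J=1$ and $\kappa_j=\kappa_{j+1}e^{-9\theta_j}$, so that $\kappa_{j_0}\ge1/2$. We show by downward induction that
$$\pi_j:=\pi(d_j,t_j,\kappa_j)\le\exp(-8^jd_j\ell/2).$$

First, $\pi_J=0$ because $Z_m=I$. Next, since $d_{j+1}\ge8d_j$, both terms in the bracket of (5.3) are at most $\exp(-32\cdot8^jd_j\ell)$. Thus
$$\pi_j\le2\exp\left((2C_14^j-8^j)d_j\ell\right),$$
which suffices if $j_0$ is large.

Finally take $d=d_{j_0}$, $t=t_{j_0}$ and $k_0=m-d+t$. Since $n^t\pi_{j_0}\to0$, w.h.p. either $\mathcal N_d$ fails or $V(Z_dI_P)\ge(m/2d)^t$ for every unread set $P$ of size $t$. In the first case, (3.4) forces $\|\Sigma_{k_0}\|>n$. In the second, let $P$ be the next $t$ indices read. Their vectors $y_j$ are the columns of $Z_dI_P$ times a triangular matrix whose diagonal entries are at least $(2d)^{-1/2}$. These vectors therefore have Gram determinant at least $(m/4d^2)^t$, and (5.2) completes the proof. □

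The next lemma shows that a nearly singular block cannot appear suddenly. A method with $q=0$ must therefore eliminate such a block before it can detect one.

**Lemma 5.3** *For any selection, w.h.p. $\|\Sigma_{k+1}\|\le C_2\|\Sigma_k\|$ whenever $1\le k\le m-400\ell$ and $\|\Sigma_k\|\le n$. Here $C_2\ge1$ is absolute.*

**Proof.** We use the method of mixtures [4]. Fix an index $i$, a power of two $v\in[1/(2m),2n]$, and $\lambda=\pm1/(2v)$. Put $w_k=\sum_{j\le k}x_{ji}y_j$ and
$$M_k=\det(I+\lambda\Sigma_k)^{-1/2}\exp\left(\tfrac\lambda2w_k^T(I+\lambda\Sigma_k)^{-1}w_k\right).$$
Stop just before $i$ is read, $\|\Sigma_k\|$ exceeds $v$, or the stage drops below $400\ell$. Each of these is known one step ahead.

For either sign of $\lambda$, the quantity $M_k$ is the mean of $\exp(\sqrt\lambda\,\xi^Tw_k-\lambda\xi^T\Sigma_k\xi/2)$ over standard Gaussian $\xi$. Integrating $M_k$ against $\phi(x_{ki})$ therefore gives $M_{k-1}$. By (3.5) with $a=1$,
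$$M_k\,f_m(\|g_i\|^2)/f_{m-k}(T_i(m-k))$$
is a nonnegative supermartingale starting at 1. The maximal inequality, (3.4) and a union bound show that w.h.p. $M_k\le n^C$ for all $i$, $v$, both signs, and all $k$ before stopping. Taking logarithms gives

$$\tfrac12\operatorname{tr}\Sigma_k-C\ell v\le\|w_k\|^2\le\tfrac32\operatorname{tr}\Sigma_k+C\ell v.\tag{5.5}$$

Now fix $k$, let $d=m-k$, and choose $v$ with $\|\Sigma_k\|\le v<2\|\Sigma_k\|$. For $i=p_k$, (3.4) gives $\|w_{k-1}\|^2\le2d\|y_k\|^2\le2dv$. The left side of (5.5) at step $k-1$ then gives $\operatorname{tr}\Sigma_k\le Cdv$. The right side, for $i=p_{k+1}$, gives
$$\|y_{k+1}\|^2\le(2/d)(1+Cdv).$$
Every $\|y_j\|^2$ is at least $1/(2m)$, so $dv+\operatorname{tr}\Sigma_k\ge1/2$ and hence $dv\ge c$. Thus $\|y_{k+1}\|^2\le Cv$. □

**Theorem 5.4** *Assume (3.1). W.h.p., any given method with lookahead 0 has*
$$\|E\|/\varepsilon\ge c\min\{1/\eta,\ n^2/\ell^2\}.$$

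**Proof.** Suppose that Phase 1 ends after $k$ readings, so that $Q_{k-1}$ has been eliminated.

If $k>k_0$, Lemma 5.2 gives $\|\Sigma_{k_0}\|\ge cn/\ell^2$, and we apply Lemma 3.1 to $Q_{k_0}$.

If $2\le k\le k_0$, then either $\|\Sigma_{k-1}\|>n/C_2$, or (3.3) and two uses of Lemma 5.3 give $\|\Sigma_{k-1}\|\ge1/(2C_2^2\varepsilon)$. In both cases we apply Lemma 3.1 to $Q_{k-1}$.

If $k\le1$, then $1/(2\varepsilon)\le\|\Sigma_2\|\le2C_2/m$. So $\eta\ge c$, and the trivial bound $\|E\|\ge\varepsilon$ suffices. □

In particular, $\|E\|\ge c\|B\|$ when $\eta\ge(\log n/n)^2$. This applies to SE99 with its published tolerance $\bar\tau$, for any $\eta$ in this range with $\bar\tau\le\eta\le1$.

## 6 Results for the SE99 Algorithm

For small $\eta$, the first phase of SE99 is optimal in its class up to a constant. Its second phase loses a factor of order $\sqrt{\log n}$.

**Theorem 6.1** *Assume (3.1) with $\eta\le n^{-6}$. W.h.p., SE99 takes exactly $m$ steps in Phase 1 and*
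$$cn^2/\ell^{3/2}\le\|E\|/\varepsilon\le Cn^2/\ell^{3/2}.$$
*If its Phase 2 is replaced by the exact shift, then w.h.p. $\|E\|/\varepsilon\le Cn^2/\ell^2$.*

**Proof.** Consider first the selection that pivots on the largest diagonal element of $B/Q_k$. Let $\alpha_1,\dots,\alpha_m$ be its pivots. Let $[R_1,R_2]$ be the corresponding permuted QR factor of $G$, with $R_1$ triangular of order $m$. Put $\nu=\lfloor\ell/2\rfloor$.

*The pivots.* We claim that w.h.p.

$$\alpha_{m-d+1}\ge d+\nu,\qquad1\le d\le m.\tag{6.1}$$

For $d\ge\ell^3$ we have $P(T_i(d)\ge d+\nu)\ge0.4$ when $n$ is large. So w.h.p. at least $n/4$ unread indices have this property at each such stage.

For $d<\ell^3$, put $D=2\ell^3$ and condition on all $T_i(d')$ with $d'\ge D$. The ratios $T_i(d)/T_i(D)$ are independent of these values and of each other. Each is at least $(d+\nu)/D$ with probability at least
$$P(\chi^2_d\ge d+\nu)\,P(\chi^2_{D-d}\le D-d-\nu)\ge ce^{-\nu}\ge cn^{-1/2}.$$
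So w.h.p., for every such $d$, at least $c\sqrt n$ indices unread at stage $D$ have $T_i(d)\ge d+\nu$. Fewer than $D$ of them are read before stage $d$, which proves (6.1).

*The inverse factor.* By exchangeability, $[R_1,R_2]$ has the law of the unpivoted factor conditioned on the natural order being the pivot order. Condition further on pivots satisfying (6.1). The pivot inequalities bound tail sums of squares in each column separately. The above-diagonal parts of the columns are therefore independent Gaussians, each conditioned on a symmetric convex set.

Let $F$ be an increasing convex function of the 2-norm or the Frobenius norm. The matrix $R_1^{-1}$ is affine in the above-diagonal part of any one column of $R_1$. By (F5), removing the conditioning one column at a time can only increase $\mathbb EF(R_1^{-1})$.

The inverse is also affine in each reciprocal diagonal entry of $R_1$. The expectation is thus convex in that reciprocal, and it is even by sign symmetry. Since $\alpha_{m-d+1}^{-1/2}\le\mathbb E\chi_{d+\nu}^{-1}$, replacing the diagonal entries by independent $\chi_{d+\nu}$ variables can again only increase the expectation. By (F1),
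$$\mathbb EF(R_1^{-1})\le\mathbb EF(\Gamma^+),\qquad\Gamma\text{ Gaussian of size }(m+\nu)\times m.$$
Take $F=(\|\cdot\|/a-2)_+$ for each norm, where $a$ is the corresponding bound in (F3) at $x=1$. The right side tends to zero. Hence w.h.p.

$$\|R_1^{-1}\|^2\le Cn/\ell^2,\qquad\|R_1^{-1}\|_F^2\le Cn/\ell.\tag{6.2}$$

*The remaining columns.* The matrix $\Omega=(R_1R_1^T)^{-1}$ has the nonzero eigenvalues of $\Sigma_m$. By (6.2), $\|\Omega\|\le Cn/\ell^2$ and $\|\Omega\|_F\le Cn/\ell^{3/2}$. Since $\Sigma_m\succeq\Sigma_{k_0}$, Lemma 5.2 then shows that at least $50\ell$ eigenvalues of $\Omega$ exceed $cn/\ell^2$. For standard Gaussian $x$, concentration gives

$$cn/\ell^{3/2}\le\|\Omega x\|\le Cn/\ell^{3/2},\tag{6.3}$$

except with probability $2n^{-3}$.

Given the pivots and $R_1$, each column of $R_2$ is a Gaussian $x$ conditioned on $\sum_{j\ge k}x_j^2\le\alpha_k$ for all $k$. This condition has probability at least $1/(2m)$. Indeed, $\|x\|^2\le m$ with probability at least $1/2$, and then some cyclic shift of $x$ makes all tail sums of $x_j^2-1$ nonpositive. So w.h.p. (6.3) holds for every column $x$ of $R_2$.

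With $W=R_1^{-1}R_2$, the columns of $W^TW$ are the vectors $R_2^T\Omega x$. By (3.2) and (6.3),

$$\text{every column of }W^TW\text{ has 1-norm of order }n^2/\ell^{3/2}.\tag{6.4}$$

*Phase 1 on $A$.* By (2.3) and (6.2), the diagonals of $A/Q_k$ and $B/Q_k$ differ by at most $Cn^{-3}/\ell^2$ for $k\le m$. The $\chi^2$ densities are uniformly bounded on $[1/2,\infty)$. A union bound therefore shows that w.h.p.
$$|T_i(d)-T_j(d)|>n^{-3}/\ell\quad\text{whenever }i\ne j\text{ and }T_i(d)\ge1.$$
Hence SE99 chooses the same first $m$ pivot indices on $A$. The pivots exceed 1, and all diagonal elements through step $m$ are at least $-o(1)$, so no exit test is triggered.

Since $B/Q_m=0$, (2.3) gives
$$A/Q_m=-\varepsilon(W^TW+\Delta),\qquad I\preceq\Delta\preceq2I.$$
This matrix is negative definite, so Phase 1 ends. The claim about the exact shift follows from (2.4) and (6.2).

*Phase 2.* By (6.4), every absolute row sum of $A/Q_m$ has order $\varepsilon n^2/\ell^{3/2}$. The diagonal is negative, so the first $\delta$ in (2.1) is at least one of these sums. This proves the lower bound.

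Each modified pivot is at least $\|a\|_1$. A step thus removes $|a_i|$ from the $i$th absolute row sum and adds at most $|a_i|$, so the infinity norm of the remaining matrix never grows. Every $\delta$, including that of the last block, is therefore at most $3\|A/Q_m\|_\infty+\bar\tau\gamma$. □

In summary, on this ensemble no pivot rule, switching test or second phase can give a bounded ratio for small $\eta$ when lookahead is limited to the diagonal. The obstacle is that indefiniteness becomes visible only after a nearly singular block has been eliminated. A single probe column removes most of this loss, and up to $n^{1-\beta}$ further columns leave the leading term of the exponent unchanged.

These results are asymptotic, and we have not optimized their constants. They do not conflict with the tests in [15], which use small matrices from other distributions. The lower bounds do not cover methods that restart, or that first multiply the whole matrix by vectors. The upper bounds for the exact shift do not count the cost of computing it. We leave open whether the ratio of Theorem 4.1 can be attained without knowledge of $m$ and with only $O(n^2)$ additional operations.
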